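# On Consistent Local Search in Bilevel and Multilevel 0–1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the lower level of a bilevel program is hard, local search compares the leader's decisions through heuristic follower's responses. These responses can contradict each other: a solution found at one neighbor may, after a few flips, beat the response recorded for another. We call a weak local optimum *consistent* if this does not happen. Such solutions always exist and can be verified in polynomial time. We determine the complexity of finding them.

For weighted clique interdiction, with 2-flips for the leader and 3-flips for the follower, the problem is complete for CPLS (colored polynomial local search). Hence, unless CPLS = PLS, polynomially many calls to single-level local search do not solve it. For bilevel 0–1 linear programs with non-negative objectives, efficiently computable feasible solutions and 5-flips for the follower, the problem is PLS-complete under any fixed positive relative tolerances, although it is polynomially solvable without consistency. Finally, for each fixed $r\ge2$, the problem for $r$-level zero-sum programs with a quartic objective is complete for the $r$-th game induction class. This gives a local search counterpart of Jeroslow's theorem on multilevel programming.

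**Keywords:** bilevel optimization, interdiction, local search, computational complexity

## 1 Introduction

In a bilevel program, a *leader* commits to a decision and a *follower* replies by solving an optimization problem of their own. We consider bilevel 0–1 linear programs:

$$[\textbf{B-BP}]:\quad \min_{\mathbf x\in\mathcal X}\ z(\mathbf x,\mathbf y^*(\mathbf x))\quad\text{s.t.}\quad \mathbf y^*(\mathbf x)\in\operatorname*{argmax}_{\mathbf y\in\mathcal Y(\mathbf x)}\mathbf c^\top\mathbf y,$$

where $z(\mathbf x,\mathbf y):=\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y$ and

$$\mathcal X:=\{\mathbf x\in\{0,1\}^{n_1}:\mathbf{Hx}\le\mathbf h\},\qquad \mathcal Y(\mathbf x):=\{\mathbf y\in\{0,1\}^{n_2}:\mathbf{Fy}+\mathbf{Lx}\le\mathbf f\}.$$

**Local and global optimality.** In global optimization, each additional decision-maker costs one level of the polynomial hierarchy (Jeroslow 1985). We ask what an additional decision-maker costs in local optimization.

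Checking exact local optimality for the leader is already NP-hard. Clemente and Prokopyev therefore introduce *weak* local optimality, in which each decision is evaluated by a follower's heuristic. They show that its approximate version is reached in polynomially many improving steps. Once the heuristic is fixed, however, the leader faces an ordinary single-level problem. Moreover, the evaluations can refute one another. While examining a neighbor, the heuristic may find a solution proving that its response to the current decision was poor, and weak local optimality ignores this evidence.

The natural remedy is to keep the responses in a common pool and to require that none can be beaten by a few flips applied to a pool member. We call this property *consistency*. It can be checked in polynomial time, and optimal responses always have it.

**Main contributions.** Consistency brings the hierarchy back into local search.

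(i) **Bilevel local search is complete for a class beyond PLS.** For weighted clique interdiction, with 2-flips for the leader and 3-flips for the follower, finding a consistent weak local optimum is CPLS-complete (Theorem 1). The class CPLS contains PLS, the class of single-level local search problems, and is strictly larger relative to an oracle. The upper bound holds for all of [**B-BP**] under the assumptions below.

(ii) **Approximation removes only one level of difficulty.** With 2-flips for the leader, 5-flips for the follower and any fixed positive relative tolerances, the problem for [**B-BP**] is PLS-complete (Theorem 2). Thus, the polynomial guarantee for weak approximate local optima does not extend to consistent ones, unless PLS is polynomially solvable. It does extend for clique interdiction with 2-flips for the leader and fixed positive tolerances (Proposition 3).

(iii) **Each further decision-maker adds one level.** For fixed $r\ge2$, the problem for $r$-level zero-sum 0–1 programs with a quartic objective and 2-flips is complete for the game induction class $\mathrm{GI}_r$ (Theorem 3). Here $\mathrm{GI}_1=\mathrm{PLS}$ and $\mathrm{GI}_2=\mathrm{CPLS}$.

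**Our technical assumptions.** The upper bounds for [**B-BP**] hold for every class of instances with the following properties, which our hard instances also have.

- **A1:** The data are integers encoded in binary, $\mathbf a,\mathbf d\ge\mathbf 0$, and $\mathbf c^\top\mathbf y\ge0$ for all feasible $\mathbf y$.
- **A2:** Some $\mathbf x^0\in\mathcal X$ is given, and a polynomial-time algorithm $\mathcal A$ returns a member of $\mathcal Y(\mathbf x)$ for each $\mathbf x\in\mathcal X$.

**The remainder of the paper.** Section 2 reviews earlier work, and Section 3 defines the solution concepts. Sections 4 and 5 treat exact and approximate solutions; see Table 1. Section 6 treats multilevel programs, and Section 7 concludes. The proofs are in the appendix.

| | Separate responses | Consistent responses |
|---|---|---|
| No tolerances | PLS-complete | **CPLS-complete** |
| Fixed positive tolerances | polynomial | **PLS-complete** |

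Table 1: Finding a weak local optimum of [**B-BP**], with 2-flips for the leader and 5-flips for the follower. The first row already holds for clique interdiction with 3-flips for the follower.

## 2 Literature review

**Bilevel optimization.** The connection between multilevel programs and the polynomial hierarchy is due to Jeroslow (1985). See Grüne et al. (2026) for recent completeness results on interdiction. Many exact methods store follower's solutions and reuse them at other leader's decisions (Israeli and Wood 2002; Fischetti et al. 2019), as does the double oracle method for games (McMahan et al. 2003). Consistency is a local version of their stopping rules.

**Local search in the single-level setting.** Johnson et al. (1988) define PLS through a general problem whose input can be viewed as a circuit. Krentel (1990) and Schäffer and Yannakakis (1991) show that familiar combinatorial problems are complete for it. We borrow their idea of passing control between two copies of a circuit. Weighted independent set with 3-flips is PLS-complete, even with positive weights (Komusiewicz and Morawietz 2022; Ganian et al. 2026). Approximate local optima of linear 0–1 problems with non-negative costs are polynomially computable (Orlin et al. 2004).

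**Local search in the bilevel setting.** Prokopyev and Ralphs (2026) prove that finding a local optimum of a continuous bilevel linear program is NP-hard. Shi et al. (2023) study a locally optimal follower facing a globally optimizing leader. Our starting point is the work of Clemente and Prokopyev, which relaxes both levels.

**Search problems beyond PLS.** The classes CPLS (Krajíček et al. 2007) and $\mathrm{GI}_r$ (Skelley and Thapen 2011) originate in bounded arithmetic. The closest earlier result is that of Pudlák and Thapen (2012). They characterize $\mathrm{GI}_r$ by an alternating min–max problem in which both the payoff and the players' deviations are arbitrary polynomial-time functions. We remove these functions from the input: the deviations become flips, and the instance becomes a weighted graph or an explicit polynomial.

Two ideas behind Theorem 2 also have precedents. The link between binary search with an NP oracle and PLS appears in Buss and Krajíček (1994) and Thapen (2024). Ranking a recursion stack to obtain membership in PLS appears in Harsha et al. (2023).

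## 3 Local optimality criteria

### 3.1 Inexact follower: separate and consistent responses

Fix positive integers $k$ and $\kappa$, the flip radii of the leader and the follower. Let $N(\mathbf x):=\{\mathbf x'\in\mathcal X:\|\mathbf x'-\mathbf x\|_1\le k\}$. Let $\varepsilon\ge0$ and $\delta\in[0,1)$ be rational.

**Definition 1.** A *profile* at $\mathbf x\in\mathcal X$ is a family $Y=(\mathbf y_{\mathbf x'})_{\mathbf x'\in N(\mathbf x)}$ of *responses* $\mathbf y_{\mathbf x'}\in\mathcal Y(\mathbf x')$. A *refutation* of $Y$ is a pair $(\mathbf x',\mathbf y)$ such that

$$\mathbf x'\in N(\mathbf x),\qquad \mathbf y\in\mathcal Y(\mathbf x'),\qquad (1-\delta)\,\mathbf c^\top\mathbf y>\mathbf c^\top\mathbf y_{\mathbf x'},\tag{1}$$

and $\|\mathbf y-\mathbf y_{\mathbf x''}\|_1\le\kappa$ for some $\mathbf x''\in N(\mathbf x)$. ■

**Definition 2.** The pair $(\mathbf x,Y)$ is a *consistent weak $(\varepsilon,\delta)$-local optimum* if $Y$ has no refutation and

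$$z(\mathbf x,\mathbf y_{\mathbf x})\le(1+\varepsilon)\,z(\mathbf x',\mathbf y_{\mathbf x'})\quad\text{for all }\mathbf x'\in N(\mathbf x).\tag{2}$$

If only the refutations with $\mathbf x''=\mathbf x'$ are excluded, then we say *separate* instead of consistent. We omit $(\varepsilon,\delta)$ when both are zero. ■

The separate notion is weak local optimality with local search as the follower's heuristic, where any local optimum may be returned. Both notions can be checked in polynomial time. Every optimal or locally optimal leader's decision, together with the optimal responses, is a consistent weak local optimum. In particular, one always exists.

### 3.2 Example: maximum weighted clique interdiction problem

An instance of [**CIP**] is a graph with positive integer vertex weights and a budget $h$ smaller than the number of vertices. The leader blocks at most $h$ vertices, and the follower selects a clique among the others. The follower maximizes the weight of the clique, and the leader minimizes it.

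Consider two disjoint copies of $K_4$, with vertex weights 1 and 10, and let $h=1$, $k=2$ and $\kappa=3$. Block a light vertex and respond with the other three light vertices. At every other decision, respond with the unblocked heavy vertices. This is a separate weak local optimum of apparent value 3. It is not consistent, because its own profile contains a feasible response of weight 40.

### 3.3 Complexity classes

A search problem *reduces* to another if polynomial-time maps translate instances forward and solutions back. A problem is in PLS if it is solved by a process with the following properties. Its states have polynomial length and are recognizable in polynomial time. An initial state is given. From every state, one polynomial-time step either returns a solution or increases a polynomial-time integer potential.

The class CPLS consists of the total NP search problems that reduce to the following one (Krajíček et al. 2007). *Nodes* and *colors* are $n$-bit integers. The input is a source node $u^0$ and three circuits:

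- a successor $S(u)\le u$, where $u$ is called a *leaf* if $S(u)=u$;
- a predicate "node $u$ has color $\gamma$";
- a proposed color $e(u)$.

The task is to find one of the following:

- **(S1)** a color of $u^0$;
- **(S2)** a node $u$ and a color that $S(u)$ has but $u$ does not have;
- **(S3)** a leaf $u$ that does not have color $e(u)$.

The problem is often stated in an equivalent layered form. We have $\mathrm{PLS}\subseteq\mathrm{CPLS}$, and the inclusion is strict relative to an oracle; see Kołodziejczyk and Thapen (2022).

## 4 Finding a consistent weak local optimum

A *refuter* is a polynomial-time procedure that reads a profile and returns either nothing or a pair satisfying (1). Searching all $\kappa$-flips of all responses is one example. Others may repair or recombine the responses.

**Proposition 1.** *Assume* **A1** *and* **A2***, and let $\varepsilon=\delta=0$. For every refuter, finding a pair $(\mathbf x,Y)$ that satisfies* (2) *and on which the refuter returns nothing is in* CPLS.

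Our main result is that this bound is attained by the smallest flip neighborhoods in common use.

**Theorem 1.** *For all fixed $k\ge2$ and $\kappa\ge3$, finding a consistent weak local optimum of* [**CIP**] *is* CPLS*-complete.*

In the reduction, the leader's decision encodes a node, and the follower earns a bonus by exhibiting one of its colors. If there is no bonus, then the leader moves toward the successor. If there is one, then the leader retreats toward the source. Consistency carries the bonus from a decision to its predecessor, so the leader can stop only at a solution. The main difficulty is that a color must survive this transfer within three flips, although verifying it takes an entire circuit.

The class PLS is closed under polynomial-time Turing reductions (Buss and Johnson 2012). Therefore:

**Corollary 1.** *Let $k=2$ and $\kappa=3$. A consistent weak local optimum of* [**CIP**] *can be found in polynomial time with an oracle for a* PLS *problem if and only if* CPLS = PLS.

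Together, Proposition 1 and Theorem 1 also show that the classification is robust. Adding any polynomial-time heuristic to the consistency test leaves the problem CPLS-complete.

## 5 Finding a consistent weak approximate local optimum

Under consistency, a step of the leader may later turn out to rest on a poor response. Algorithm 1 then backtracks.

**Algorithm 1** (local search with backtracking). Start with a stack whose only entry is $\mathbf x^0$ with the profile produced by $\mathcal A$. Repeat the following, where $(\mathbf x,Y)$ is the top entry.

1. Suppose that the refuter returns $(\mathbf x',\mathbf y)$. If $\mathbf x'=\mathbf x$ and the stack has at least two entries, then pop the top entry. In either case, replace the response to $\mathbf x'$ in the current top profile by $\mathbf y$.
2. Otherwise, if some $\mathbf x'$ violates (2), then push $(\mathbf x',Y')$. The profile $Y'$ keeps the response $\mathbf y_{\mathbf x'}$ and takes its other responses from $\mathcal A$.
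3. Otherwise, return $(\mathbf x,Y)$.

For separate responses, the algorithm never backtracks. We then recover the picture of Orlin et al. (2004) and of Clemente and Prokopyev.

**Proposition 2.** *Assume* **A1** *and* **A2***. Finding a separate weak local optimum is in* PLS*, and it is* PLS*-hard for* [**CIP**] *if $\kappa\ge3$. For fixed $\varepsilon,\delta>0$, a separate weak $(\varepsilon,\delta)$-local optimum can be found in polynomial time.*

With consistency, no choice of tolerances makes the general problem easy.

**Theorem 2.** *Fix $\varepsilon>0$, $\delta\in[0,1)$, $k\ge2$ and $\kappa\ge5$. Under* **A1** *and* **A2***, finding a consistent weak $(\varepsilon,\delta)$-local optimum of* [**B-BP**] *is* PLS*-complete.*

The hard instances are not zero-sum. For clique interdiction, a suitable starting point keeps the stack short.

**Proposition 3.** *Let $k=2$, and fix $\kappa\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$. A consistent weak $(\varepsilon,\delta)$-local optimum of* [**CIP**] *can be found in polynomial time. The degree of the polynomial depends on $\varepsilon$.*

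## 6 Extension to multilevel programs

Let $f(\mathbf x_1,\dots,\mathbf x_r)$ be a polynomial with integer coefficients in $r$ blocks of binary variables. Players $1,\dots,r$ choose their blocks in this order. Odd players minimize $f$, and even players maximize it.

Give player $i$ a nonempty *pool* $P_i$ of decisions, and let $P_i^+$ be the set of vectors within $k$ flips of a member of $P_i$. In the *restricted game*, player $i$ must choose from $P_i^+$.

**Definition 3.** The pools form a *consistent local solution* if $|P_1|=1$, $|P_i|\le\prod_{j<i}|P_j^+|$ for $i\ge2$, and, at every position of the restricted game, the player to move has an optimal move in their own pool. ■

For fixed $r$ and $k$, backward induction checks this condition in polynomial time. For $r=1$, it is ordinary local optimality. For $r=2$, it is Definition 2 with $\kappa=k$ and the objective $f$ at both levels.

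The class $\mathrm{GI}_r$ is the closure under reductions of the NP search problems whose totality is provable in the theory $T_2^r$, that is, by induction on $\Sigma_r^p$ predicates (Skelley and Thapen 2011).

**Theorem 3.** *For all fixed $r\ge2$ and $k\ge2$, finding a consistent local solution for a polynomial of degree at most four is $\mathrm{GI}_r$-complete.*

Consequently, local search with $r+1$ levels reduces to local search with $r$ levels exactly when $\mathrm{GI}_{r+1}=\mathrm{GI}_r$.

## 7 Conclusion and further research directions

Weak local optimality has single-level complexity because it treats the follower's responses in isolation. Requiring the responses to agree makes clique interdiction CPLS-complete, and the analogous $r$-level problem $\mathrm{GI}_r$-complete. These results concern the cost of reaching a necessary optimality condition. They do not bound the gap to the global optimum.

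We leave open the complexity of [**CIP**] for $\kappa=2$. We also do not know whether the running time in Proposition 3 can be made polynomial in $1/\varepsilon$.

## References

Buss, S. R. (1986). *Bounded Arithmetic*. Naples: Bibliopolis.

Buss, S. R. and Johnson, A. S. (2012). "Propositional proofs and reductions between NP search problems". *Annals of Pure and Applied Logic* 163.

Buss, S. R. and Krajíček, J. (1994). "An application of Boolean complexity to separation problems in bounded arithmetic". *Proceedings of the London Mathematical Society* 69.

Clemente, E. C. and Prokopyev, O. A. "On local search in bilevel mixed-integer linear programming". Preprint.

Fischetti, M., Ljubić, I., Monaci, M., and Sinnl, M. (2019). "Interdiction games and monotonicity, with application to knapsack problems". *INFORMS Journal on Computing* 31.

Ganian, R., Hoang, H. P., Komusiewicz, C., and Morawietz, N. (2026). "A parameterized-complexity framework for finding local optima". arXiv:2601.00560.

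Grüne, C., Johannes, B., Orlin, J. B., and Wulf, L. (2026). "Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP". arXiv:2602.12350.

Harsha, P., Mitropolsky, D., and Rosen, A. (2023). "Downward self-reducibility in TFNP". *Proceedings of ITCS*.

Israeli, E. and Wood, R. K. (2002). "Shortest-path network interdiction". *Networks* 40.

Jeroslow, R. G. (1985). "The polynomial hierarchy and a simple model for competitive analysis". *Mathematical Programming* 32.

Johnson, D. S., Papadimitriou, C. H., and Yannakakis, M. (1988). "How easy is local search?" *Journal of Computer and System Sciences* 37.

Kołodziejczyk, L. A. and Thapen, N. (2022). "Approximate counting and NP search problems". *Journal of Mathematical Logic* 22.

Komusiewicz, C. and Morawietz, N. (2022). "Finding 3-swap-optimal independent sets and dominating sets is hard". *Proceedings of MFCS*.

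Krajíček, J., Skelley, A., and Thapen, N. (2007). "NP search problems in low fragments of bounded arithmetic". *Journal of Symbolic Logic* 72.

Krentel, M. W. (1990). "On finding and verifying locally optimal solutions". *SIAM Journal on Computing* 19.

McMahan, H. B., Gordon, G. J., and Blum, A. (2003). "Planning in the presence of cost functions controlled by an adversary". *Proceedings of ICML*.

Orlin, J. B., Punnen, A. P., and Schulz, A. S. (2004). "Approximate local search in combinatorial optimization". *SIAM Journal on Computing* 33.

Prokopyev, O. A. and Ralphs, T. K. (2026). "On the complexity of finding locally optimal solutions in bilevel linear optimization". *Operations Research*.

Pudlák, P. and Thapen, N. (2012). "Alternating minima and maxima, Nash equilibria and bounded arithmetic". *Annals of Pure and Applied Logic* 163.

Schäffer, A. A. and Yannakakis, M. (1991). "Simple local search problems that are hard to solve". *SIAM Journal on Computing* 20.

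Shi, X., Prokopyev, O. A., and Ralphs, T. K. (2023). "Mixed integer bilevel optimization with a k-optimal follower: a hierarchy of bounds". *Mathematical Programming Computation* 15.

Skelley, A. and Thapen, N. (2011). "The provably total search problems of bounded arithmetic". *Proceedings of the London Mathematical Society* 103.

Thapen, N. (2024). "How to fit large complexity classes into TFNP". arXiv:2412.09984.

## A Proofs for Section 4

### A.1 Proof of Proposition 1

We build a CPLS instance whose successor function solves the follower's problems by enumeration. Identify $\{0,1\}^{n_2}$ with the integers $0,\dots,2^{n_2}-1$. A node is a tuple $(\mathbf x,Y,j,\tau)$, where $Y$ is a profile at $\mathbf x$, $0\le j\le2^{n_2}$ and $\tau\in\{0,1\}$. It has color $\mathbf y$ if, for some $\mathbf x'$, the pair $(\mathbf x',\mathbf y)$ satisfies (1) and

$$\mathbf y<j\qquad\text{or}\qquad(\tau=1\text{ and }\mathbf x'=\mathbf x).$$

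The source consists of $\mathbf x^0$, the profile produced by $\mathcal A$, and $j=\tau=0$. It has no color. The successor is defined as follows.

1. If $j<2^{n_2}$, then the vector $j$ replaces every response that it feasibly improves, except $\mathbf y_{\mathbf x}$ when $\tau=1$. The counter becomes $j+1$.
2. If $j=2^{n_2}$ and $\tau=0$, then set $\tau=1$.
3. If $j=2^{n_2}$, $\tau=1$ and some $\mathbf x'$ violates (2), then take the first such $\mathbf x'$ and go to $(\mathbf x',Y',0,1)$, with $Y'$ as in Algorithm 1.

All other nodes are leaves. Their proposed color is the vector returned by the refuter, or $\mathbf 0$ if it returns nothing.

Each step lexicographically decreases $(1-\tau,\ \tau z(\mathbf x,\mathbf y_{\mathbf x}),\ 2^{n_2}-j)$. We place this triple in the leading bits of the node, so that $S(u)<u$ for non-leaves. Strings that encode no tuple are leaves with every color. Colors are padded to the length of a node, and the padding is ignored.

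A color of a successor is also a color of its predecessor. In step 1, responses only improve, and the vector $j$ does not beat a response that it has just been offered to replace. In steps 2 and 3, the response that is beaten is already in the old profile, where the condition $\mathbf y<j$ holds for every $\mathbf y$.

Hence, every solution is of type (S3). At such a leaf, (2) holds. The refuter returns nothing there, since any vector it returned would be a color. ■

### A.2 Proof of Theorem 1

Membership follows from Proposition 1. For hardness it suffices to take $k=2$ and $\kappa=3$, since a solution for larger radii restricts to a solution for these.

Fix a CPLS instance. We describe the graph by its non-edges, called *conflicts*, so that a clique is a conflict-free set. A response is *3-optimal* if no feasible clique within three flips is heavier. All responses in a consistent profile are 3-optimal. Throughout, $s\in\{0,1\}$ and $t=1-s$.

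**The leader's word.** A *register* is a string $R=(u,\lambda,\eta)$ of length $L=2n+1$, consisting of a node, a bit and a color. Let $\omega(u):=(u,\lambda,e(u))$, where $\lambda=1$ exactly when $u$ is a leaf.

The leader's decision will encode a word $\xi=(R_0,R_1,b_0,b_1)\in\{0,1\}^\nu$, where $R_s=(u_s,\lambda_s,\eta_s)$ and $\nu=2L+2$. The bit $b_s$ indicates that register $s$ is in use. Put $\xi^0:=(\omega(u^0),\mathbf 0,1,0)$ and $p_1(\xi):=\|\xi-\xi^0\|_1$, and let

$$p_0(\xi):=\begin{cases}(L+2)u_s+\|R_t-\omega(S(u_s))\|_1&\text{if }b_s=1,\ b_t=0,\\(L+2)\min\{u_0,u_1\}+L+1&\text{if }b_0=b_1=1,\\0&\text{if }b_0=b_1=0.\end{cases}$$

**Circuits.** We count inputs as gates. By adding copies, we may assume that every gate has at most two predecessors and at most two successors. Outputs are distinct non-input gates without successors.

*Tester $s$* has one input for each bit of $R_s$, and $n$ *choice gates* with values $\gamma_1,\dots,\gamma_n$. Choice gate $j$ reads copies of $\lambda_s$ and $\eta_{s,j}$. Its value must be $\eta_{s,j}$ if $\lambda_s=1$, and it is unrestricted if $\lambda_s=0$. The single output equals 1 if and only if $R_s\ne\omega(u_s)$ or $u_s$ has color $\gamma$. Every gate has a path to the output, which can be arranged because gates may ignore an argument.

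The *controller* has one input for each bit of $\xi$ and one for a further bit $\varphi$. Its outputs are:

- the binary digits of $p_\varphi(\xi)$;
- for each $s$, one copy of $b_s$ for each gate of tester $s$;
- for each $s$, the truth value of $u_s>u_t$.

**Vertices and conflicts.** Vertices in the same *group* conflict pairwise. All other conflicts are listed here.

1. *Literals and guards.* Each position $i$ of $\xi$ has two literals $\ell_{i0},\ell_{i1}$ and a guard. The guard conflicts with both literals. The literals do not conflict with each other.
2. *Gates.* Each gate has a group with one *active* vertex for each admissible assignment of values to the gate and its predecessors. The *value* of this vertex is the value assigned to the gate. In the group of each predecessor, it conflicts with all vertices except the active ones that have the assigned value. Each tester gate also has one *idle* vertex.
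3. *Inputs.* At an input for position $i$, the vertex of value $\beta$ conflicts with $\ell_{i,1-\beta}$. Both vertices of the controller's input for position $i$ also conflict with guard $i$.
4. *Choices.* Active vertices of choice gate $j$ in the two testers conflict if their values differ.
5. *Flag.* One group consists of $\mathsf{low}$, of value 0, and $\mathsf{high}_0,\mathsf{high}_1,\mathsf{high}_*$, of value 1.
   - $\mathsf{high}_s$ conflicts with the literal for $b_s=0$, and with all vertices of the output of tester $s$ except the active ones of value 1.
   - $\mathsf{high}_*$ conflicts with the literals for $b_0=1$ and for $b_1=1$.
   - Each flag vertex conflicts with the vertex of the opposite value at the controller's input $\varphi$.
6. *Gate tokens.* Each gate $g$ of tester $s$ has a token $q_g$. It conflicts with the active vertices of $g$, and with the vertices of value 1 at the controller's copy of $b_s$ for $g$.
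7. *Flag tokens.* Two further tokens $q_0,q_1$ conflict with each other. Token $q_s$ also conflicts with all flag vertices except $\mathsf{high}_s$, and with the vertices of value 0 at the output for $u_s>u_t$.

**Weights.** Tokens weigh 2. Let $\Lambda$ be five plus three times the total number of tester gates. A vertex in a group weighs the *base weight* of its group, plus the following extra weight:

- 1 for an active tester vertex;
- $\Lambda2^j$ for a vertex of value 1 at the output for digit $j$ of $p_\varphi$;
- $M$ for a flag vertex of value 1, where $M$ is $\Lambda$ plus the total weight of the controller's vertices.

Order the groups as tester 0, tester 1, flag, controller, with each circuit in topological order. Working backward, let each base weight be one more than the total weight of all later groups and all tokens. Let $W$ be one more than the total weight defined so far. Guards weigh $W$, and literals weigh $2W$. The groups have bounded size, so all weights have polynomial length.

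The budget is $h=\nu$. Let $X(\xi):=\{\ell_{i,1-\xi_i}:1\le i\le\nu\}$.

**Lemma 1.** *In a consistent weak local optimum, the blocked set is $X(\xi)$ for some $\xi$.*

*Proof.* A clique contains at most two vertices that conflict with a given literal. One is the guard or a controller's input vertex, since these conflict with each other. The other is a tester or flag vertex. Together they weigh less than $2W$, so a 3-optimal response contains every unblocked literal. Similarly, it contains every unblocked guard whose two literals are blocked.

Position $i$ therefore contributes:

- $4W$ if neither literal is blocked;
- $2W$ if exactly one is blocked;
- $W$ if both are blocked and the guard is not;
- 0 if all three are blocked.

All remaining vertices together contribute less than $W$.

Suppose that the blocked set $X$ is not of the form $X(\xi)$. Since $|X|\le\nu$, some position has no blocked literal. Blocking one saves $2W$. If the budget is then exceeded, we unblock a non-literal vertex of $X$. If there is none, then some position has two blocked literals and an unblocked guard, and we unblock one of these literals. Either choice costs at most $W$. This gives a neighbor with a strictly lighter response, contrary to (2). ■

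**Lemma 2.** *Let $C$ be a 3-optimal response to $X(\xi)$.*

*(a) $C$ contains exactly one vertex of each group. Its active vertices evaluate their gates correctly on $\xi$ and on the value $\varphi$ of its flag vertex.*

*(b) If $b_s=0$, then all gates of tester $s$ are idle.*

*(c) If $b_s=1$, and either $b_t=0$ or $\lambda_s=0$, then all gates of tester $s$ are active.*

*(d) If $b_0=b_1=0$, then $\varphi=1$. If $b_s=1$ and tester $s$ has an active output of value 1, then $\varphi=1$; if in addition $u_s>u_t$, then $\mathsf{high}_s\in C$.*

*Proof.* As shown above, $C$ contains every $\ell_{i,\xi_i}$, and hence no guard.

(a) Consider the first group that $C$ misses. For a tester gate, insert the idle vertex. For the flag, insert $\mathsf{low}$. For a controller gate, insert the vertex that agrees with $\xi$ and with the earlier groups.

At most two vertices of $C$ conflict with the new one. For a gate that is not an output, they lie in the groups of its successors. For an output, there is at most one, namely a flag vertex or a token. For $\mathsf{low}$, they are a vertex of the input $\varphi$ and one of $q_0,q_1$. All of these are tokens or lie in later groups, so the exchange increases the weight. This contradicts 3-optimality. Correctness of the values follows from the conflicts.

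(b) Otherwise, let $g$ be the last active gate of tester $s$. Its successors are idle, and $\mathsf{high}_s\notin C$ because $b_s=0$. Replace its vertex by the idle vertex and add $q_g$. This is allowed because the controller's copy of $b_s$ has value 0. These three flips gain 1.

(c) Since $b_s=1$, no gate token of tester $s$ is in $C$. Suppose that $g$ is the first idle gate. Its predecessors are active and its successors are idle. If it is the output, then $\mathsf{high}_s\notin C$.

Replace the idle vertex by an active one that agrees with $\xi$ and with the predecessors. If $g$ is a choice gate, then we must also avoid a conflict with tester $t$. This is possible, because either tester $t$ is idle by (b), or $\lambda_s=0$ and both values are admissible. These two flips gain 1.

(d) Suppose that $\mathsf{low}\in C$, so that $q_0,q_1\notin C$. Replace $\mathsf{low}$ by $\mathsf{high}_*$ in the first case and by $\mathsf{high}_s$ in the second, and delete the vertex of the input $\varphi$. This increases the weight by the choice of $M$.

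For the last claim, $\mathsf{high}_*$ is excluded by $b_s=1$. If $\mathsf{high}_t\in C$ and $u_s>u_t$, then neither flag token is in $C$. Replacing $\mathsf{high}_t$ by $\mathsf{high}_s$ and adding $q_s$ gains 2. ■

Call $C$ *high* if $\varphi=1$ and *low* otherwise. By (a), its weight is

$$w(C)=B+M\varphi+\Lambda p_\varphi(\xi)+\rho,\qquad0\le\rho<\Lambda,\tag{3}$$

where $B$ does not depend on $\xi$ or $C$. By the choice of $M$, every high response outweighs every low response, even after it loses one controller's input vertex.

Note also that a tester with an active output is entirely active. If both testers are entirely active, then they carry the same $\gamma$.

**Lemma 3.** *Let $\xi$ and $\xi'$ differ only in position $i$, and let $C$ and $C'$ be the responses to $X(\xi)$ and $X(\xi')$ in a consistent profile. Suppose that $C'$ is high and that none of its tester or flag vertices conflicts with $\ell_{i,\xi_i}$. Then $C$ is high.*

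*Proof.* In $C'$, replace $\ell_{i,\xi'_i}$ by $\ell_{i,\xi_i}$, and delete the vertex of the controller's input for position $i$. These three flips give a clique that avoids $X(\xi)$ and outweighs every low response. If $C$ were low, then this would be a refutation. ■

**Completing the proof.** Take a consistent weak local optimum, with blocked set $X(\xi)$ and response $C$. Changing one bit of $\xi$ gives a 2-flip neighbor.

*Case 1: $C$ is high.* Suppose that $\xi\ne\xi^0$. By (3), a neighbor closer to $\xi^0$ has a lighter response, whether that response is high or low. Hence, $\xi=\xi^0$. The only high flag vertex available there is $\mathsf{high}_0$, so tester 0 exhibits a color of $u^0$. This is (S1).

*Case 2: $C$ is low.* By (2) and (3), the response $C'$ at any one-bit neighbor $\xi'$ with $p_0(\xi')<p_0(\xi)$ is high. By Lemma 2(d), $b_0$ and $b_1$ are not both 0.

Suppose that both are 1. Choose $s$ with $u_s\ge u_t$, and obtain $\xi'$ by setting $b_s=0$. Then $p_0$ decreases, so $C'$ is high and contains $\mathsf{high}_t$. This vertex does not conflict with the literal for $b_s=1$. By Lemma 3, $C$ is high, a contradiction.

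Thus, $b_s=1$ and $b_t=0$ for some $s$. Write $u=u_s$. By Lemma 2(c) and (d), tester $s$ is entirely active in $C$ and has output 0. Hence, $R_s=\omega(u)$, and the tester's $\gamma$ is not a color of $u$. If $u$ is a leaf, then $\gamma=e(u)$, and we have (S3).

Let $u$ be a non-leaf, so that $\lambda_s=0$. Suppose that $R_t\ne\omega(S(u))$, and obtain $\xi'$ by correcting one bit of $R_t$. Then $C'$ is high, and its tester $t$ is idle by Lemma 2(b). Lemma 3 again gives a contradiction.

Therefore, $R_t=\omega(S(u))$. Obtain $\xi'$ by setting $b_t=1$. Then

$$p_0(\xi')=(L+2)S(u)+L+1<(L+2)u=p_0(\xi),$$

so $C'$ is high. By Lemma 3, it contains a tester or flag vertex that conflicts with the literal for $b_t=0$. This vertex must be $\mathsf{high}_t$. Hence, tester $t$ exhibits a color $\gamma$ of $S(u)$.

By Lemma 2(c), tester $s$ is entirely active in $C'$, and it carries the same $\gamma$. If its output were 1, then Lemma 2(d) would give $\mathsf{high}_s\in C'$, since $u>S(u)$. So $u$ does not have color $\gamma$, and we have (S2).

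In each case, the solution can be read from the profile in polynomial time. ■

## B Proofs for Section 5

### B.1 Proof of Proposition 2

Use the refuter that searches around each response separately. When a decision is pushed in Algorithm 1, its own response has no refutation and is never changed afterward. Hence, nothing is popped, and only the top entry matters.

For $\varepsilon=\delta=0$, take the pairs $(\mathbf x,Y)$ as states. Let $\tau=1$ if $\mathbf y_{\mathbf x}$ has no refutation, and let $\tau=0$ otherwise. Each iteration lexicographically increases

$$\Big(\tau,\ -\tau z(\mathbf x,\mathbf y_{\mathbf x}),\ \sum_{\mathbf x'}\mathbf c^\top\mathbf y_{\mathbf x'}\Big),$$

which proves membership in PLS. For hardness, [**CIP**] with $h=0$ contains weighted independent set with 3-flips, by passing to the complement graph.

For $\varepsilon,\delta>0$, each push divides the leader's value by more than $1+\varepsilon$. Each replacement multiplies a follower's value by more than $1/(1-\delta)$. These values are non-negative integers of polynomial length, so there are polynomially many iterations. ■

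### B.2 Proof of Theorem 2

**Membership.** For a stack $(\mathbf x_0,Y_0),\dots,(\mathbf x_j,Y_j)$, let $z_i$ be the leader's value of $\mathbf x_i$ under $Y_i$. Call the stack *valid* if, for all $i<j$:

- $\mathbf x_{i+1}\in N(\mathbf x_i)$;
- $Y_i$ and $Y_{i+1}$ have the same response to $\mathbf x_{i+1}$;
- $(1+\varepsilon)z_{i+1}<z_i$.

Consecutive decisions in a valid stack are distinct. Hence, step 1 of Algorithm 1 changes an entry's own response only if it is the sole entry, and every iteration preserves validity.

A valid stack has at most $D:=2+\lceil\log_{1+\varepsilon}(1+\|\mathbf a\|_1+\|\mathbf d\|_1)\rceil$ entries. Let $\sigma_i\ge0$ be the sum of the follower's values in $Y_i$. Each iteration lexicographically increases the vector $(\sigma_0,\dots,\sigma_j,-1,\dots,-1)\in\mathbb Z^D$. This vector can be encoded as an integer of polynomial length, so the problem is in PLS.

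**Hardness.** Take an instance of weighted independent set with 3-flips, with positive integer weights $\mathbf w$ and $\|\mathbf w\|_1<2^m$. The leader will perform a binary search over the weight of an independent set.

The leader's variables are $\mathbf p,\mathbf q\in\{0,1\}^m$, with $p_1\ge\dots\ge p_m$ and $\mathbf q\le\mathbf p$. A decision of *depth* $i=\sum_jp_j$ represents the interval $[\lambda,\mu)$ of length $2^{m-i}$, where

$$\lambda=\sum_j2^{m-j}q_j,\qquad\mu=\lambda+2^m-\sum_j2^{m-j}p_j.$$

The two halves of this interval and its parent interval are within two flips.

The follower chooses the incidence vector $\mathbf u$ of an independent set, and binary indicators $t_{j\rho}$ for $0\le j\le m$ and $\rho\in\{0,1,2\}$. With $p_0:=1$ and $p_{m+1}:=0$, the additional constraints are

$$\sum_\rho t_{j\rho}=p_j-p_{j+1}\quad\text{for all }j,$$

$$\mathbf w^\top\mathbf u\ge\lambda-2^m\Big(1-\sum_jt_{j1}\Big),\qquad\mathbf w^\top\mathbf u\ge\mu-2^m\Big(1-\sum_jt_{j2}\Big).$$

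Exactly one indicator equals 1. Its first index is the depth, and we call its second index the *grade*.

Fix integers $P>1/(1-\delta)$ and $Q>1+\varepsilon$. The follower earns $P^\rho$ for $t_{j\rho}$. The leader pays $Q^{m-j}$ for $t_{j1}$, and $Q^{m+j}$ for $t_{j0}$ and for $t_{j2}$. All other objective coefficients are zero. The empty set with grade 0 is always feasible, so **A1** and **A2** hold.

Take a consistent weak $(\varepsilon,\delta)$-local optimum. Let $\mathbf u^*$ be a heaviest independent set in its profile, and let $\omega$ be its weight. Two flips replace the indicator that accompanies $\mathbf u^*$ by any other. Consistency and feasibility therefore determine the grade at every decision in the neighborhood: it is 0 if $\omega<\lambda$, it is 1 if $\omega\in[\lambda,\mu)$, and it is 2 if $\omega\ge\mu$.

Let the current decision have depth $i$. If its interval misses $\omega$, then $i\ge1$ and the leader pays $Q^{m+i}$, whereas the parent costs at most $Q^{m+i-1}$. If its interval contains $\omega$ and $i<m$, then the leader pays $Q^{m-i}$, whereas one half costs $Q^{m-i-1}$. Both cases violate (2).

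So the current interval is $[\omega,\omega+1)$, and the grade is 1. A heavier independent set within three flips of $\mathbf u^*$ would give a response of grade 2 within five flips of the profile. This would be a refutation. Hence, $\mathbf u^*$ is locally optimal. ■

### B.3 Proof of Proposition 3

Smaller tolerances only strengthen the requirement, so assume that $\varepsilon\le1$ and $\delta\le\varepsilon/4$. Let $\mathbf x^0$ block the $h$ heaviest vertices, and let $w^*$ be the weight of the next heaviest. Let $\mathcal A$ return a heaviest unblocked vertex. Then every response in Algorithm 1 weighs at least $w^*$.

A neighbor of $\mathbf x^0$ blocks at most one new vertex, whose weight is at most $w^*$. Deleting it from the response to $\mathbf x^0$ takes at most one flip. When a second entry is pushed, the first profile has no refutation, so $z_1\ge(1-\delta)(z_0-w^*)$. Thus,

$$z_0>(1+\varepsilon)z_1\ge(1+\varepsilon/2)(z_0-w^*),$$

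which gives $z_0<3w^*/\varepsilon$. The stack therefore has at most $1+\log_{1+\varepsilon}(3/\varepsilon)$ entries, which is a constant.

Since $\delta>0$, each entry undergoes polynomially many replacements. Every pop causes a replacement in the entry below, so each entry also initiates polynomially many pushes. The recursion tree has constant depth and polynomial degree, and hence polynomial size. ■

## C Proof of Theorem 3

Write $V(\mathbf x_1,\dots,\mathbf x_i)$ for the value of a position in the restricted game, and $V^*$ for its value in the unrestricted game.

### C.1 Membership

We show that $T_2^r$ proves that a solution exists. This theory proves the least number principle for $\Sigma_r^b$ formulas. It also proves $\Sigma_r^b$ replacement, which collects witnesses for polynomially many statements into one list (Buss 1986).

The statement $V^*(\mathbf x_1,\dots,\mathbf x_i)\le\theta$ is expressed with $r-i$ alternating bounded quantifiers. By the least number principle, every position has a value, and every nonterminal position has a move that attains it.

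Let $P_1$ consist of an optimal first move. For $i=2,\dots,r$, let $P_i$ contain one optimal move for each position in $P_1^+\times\dots\times P_{i-1}^+$. There are polynomially many such positions, and optimality of a move there is a $\Sigma_r^b$ property. So replacement yields $P_i$. Backward induction over the fixed number of levels gives $V=V^*$ on the restricted game. The pools thus satisfy Definition 3.

### C.2 Hardness

Pudlák and Thapen (2012) show that the following problem is $\mathrm{GI}_r$-complete. The input consists of circuits $v(\zeta_1,\dots,\zeta_r)$ and $h_i=h_i(\zeta_1,\dots,\zeta_i)$ for $1\le i\le r$, whose arguments and values are $n$-bit integers. The task is to find $\zeta_1,\dots,\zeta_r$ with

$$v(\zeta_1,h_2,\zeta_3,h_4,\dots)\le v(h_1,\zeta_2,h_3,\zeta_4,\dots).\tag{4}$$

Again, $s\in\{0,1\}$ and $t=1-s$. All gates have at most two arguments.

**Variables.** Player 1 owns two registers $R_s=(\zeta^s,\theta^s)$, where $\theta^s$ has $n+1$ bits, and one indicator for each *stage* defined below.

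Player $i\ge2$ owns two $n$-bit registers $Z_i^0,Z_i^1$. For each $s$, this player also owns one variable for each gate of a circuit $H_i^s$ that computes $h_i(\zeta^s,Z_2^t,Z_3^s,Z_4^t,\dots)$.

Player $r$ additionally owns the gates of a controller, described below, and of two circuits $T^s$. The output of $T^s$ is 1 exactly when $v(\zeta^s,Z_2^s,\dots,Z_r^s)\ge\theta^s$.

**Stages.** A stage declares some variables *bound* and the others *free*, and designates one variable as the *flag*. A bound gate is required to equal its function of its arguments. A bound register bit is required to equal a specified gate, which counts as its argument.

The stages form a cycle of two rounds, $s=0,1$. At the start of round $s$, exactly the gates of $T^s$ are bound, and its output is the flag. The round then performs the following steps, one variable at a time, with each change leading to a new stage.

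1. Bind the gates of $H_2^s,\dots,H_r^s$ in topological order.
2. Bind $Z_i^s$ to the outputs of $H_i^s$ for even $i$. Bind $Z_i^t$ to the outputs of $H_i^s$ for odd $i\ge3$.
3. Bind the gates of $T^t$ in topological order.
4. *Switch:* make the output of $T^t$ the flag.
5. Free the gates of $T^s$ in reverse order.
6. Free the bits bound in step 2.
7. Free the gates bound in step 1 in reverse order.

Call a variable *unused* if it is neither the flag nor an argument of a bound variable. The circuits $H_j^s$ read $Z_i^t$ only for even $i$, and $Z_i^s$ only for odd $i$. Inspection of the steps therefore gives the following property.

$(\ast)$ Every change other than the switch concerns an unused variable, binds a variable of a maximizer, or frees a variable of a minimizer.

**The first player's path.** A move $\mathbf x_1$ is *valid* if exactly one stage indicator equals 1. In round $s$, the *target* for $R_t$ is $(h_1(\zeta^s),\max\{\theta^s-1,0\})$.

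We define the *successor* of a valid move. Suppose that step 2 is complete, the switch has not yet occurred, and $R_t$ differs from its target. If some gate of $T^t$ is bound, then go back one stage; otherwise, correct the first wrong bit of $R_t$. In all other situations, advance one stage.

The successor is within two flips. Going back concerns an unused variable, so $(\ast)$ still holds. A bit of $R_t$ is corrected only when no bound variable reads it.

From any valid move, at most $K$ successive moves lead through the next switch, where $K$ is polynomial. At that switch, $R_t$ equals its target. Let $\theta$ be the threshold read by the current flag's circuit, and put

$$p_0(\mathbf x_1):=(K+1)\theta+(\text{number of moves up to and including the next switch}).$$

This function is computable in polynomial time. If $\theta\ge1$, then it is smaller at the successor.

Let $\mathbf x_1^0$ be the start of round 0, with $\theta^0=2^n$ and all other register bits zero. Put $p_1(\mathbf x_1):=\|\mathbf x_1-\mathbf x_1^0\|_1$. The controller reads $\mathbf x_1$ and the outputs of $T^0$ and $T^1$. For valid $\mathbf x_1$, it computes $p_\varphi(\mathbf x_1)$, where $\varphi$ is the value of the flag.

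**The polynomial.** A *penalty* is a weighted indicator of a violated requirement. It is added if the variable belongs to a minimizer and subtracted otherwise. The polynomial $f$ is the sum of the following terms, in this order:

1. a weight times $(\text{sum of stage indicators}-1)^2$;
2. for each stage, its indicator times the penalties of its bound variables, listed by player and with arguments first;
3. $M$ times the sum, over all stages, of the stage indicator times its flag;
4. the penalties of the controller's gates, in topological order;
5. the number encoded by the controller's outputs.

Working backward, choose each weight in items 1–4, including $M$, to exceed twice an upper bound on the total absolute value of all later terms. The coefficients have polynomial length. Each violation indicator involves at most three variables, so $f$ has degree at most four.

**Optimal moves.** Take a consistent local solution with $P_1=\{\mathbf x_1\}$. The move $\mathbf x_1$ is valid, since otherwise one flip would reduce the first term, which dominates all others.

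Consider any position of the restricted game with a valid first move. Call a move of player $i\ge2$ *clean* if all bound variables of this player meet their requirements.

Every optimal move in $P_i$ is clean. Indeed, flipping its first violated variable gives a move in $P_i^+$. This leaves all earlier terms of $f$ unchanged and removes a penalty that dominates all later terms, whatever the later players do. By the same argument, an optimal move in $P_r$ evaluates the controller correctly.

Following optimal pool moves from a valid $\tilde{\mathbf x}_1\in P_1^+$ therefore gives

$$V(\tilde{\mathbf x}_1)=M\varphi+p_\varphi(\tilde{\mathbf x}_1),$$

where $\varphi$ is the flag of that play. More generally, every play with a valid first move and clean later moves satisfies $|f-M\varphi|<M/2$.

Suppose that $\varphi=1$ at $\mathbf x_1$. Then $\mathbf x_1=\mathbf x_1^0$, since otherwise a valid neighbor closer to $\mathbf x_1^0$ has a smaller value. But at $\mathbf x_1^0$, a clean play has flag 0, because $v<2^n$.

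Hence, $\varphi=0$ at $\mathbf x_1$, which implies $\theta\ge1$. The successor $\mathbf x_1'$ thus has a smaller value of $p_0$. Since $V(\mathbf x_1')\ge V(\mathbf x_1)$, we obtain

$$V(\mathbf x_1)<M/2,\qquad V(\mathbf x_1')\ge M.$$

**Two coupled plays.** We build a play $\alpha$ from $\mathbf x_1$ and a play $\beta$ from $\mathbf x_1'$. For $i=2,\dots,r$:

- if $i$ is even, take an optimal pool move in $\beta$ and copy it to $\alpha$;
- if $i$ is odd, take an optimal pool move in $\alpha$ and copy it to $\beta$.

We make one adjustment. Suppose that the change from $\mathbf x_1$ to $\mathbf x_1'$ concerns an unused variable of player $i$, and that this variable is bound in the receiving play. Then we set it to its required value in the copy. This takes at most one flip, so the copy lies in $P_i^+$.

Each copy is clean. Variables that are bound in both plays have the same requirements and the same argument values. If the variable affected by the change is unused, then the adjustment handles it. Otherwise, $(\ast)$ shows that it is free in the receiving play.

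The minimizers play optimally in $\alpha$, and the maximizers play optimally in $\beta$. Therefore,

$$f(\alpha)\le V(\mathbf x_1)<M/2,\qquad f(\beta)\ge V(\mathbf x_1')\ge M.$$

So the flag is 0 in $\alpha$ and 1 in $\beta$. The later moves of the two plays differ in at most one unused variable. Hence, the change must be the switch of some round $s$.

At the switch, the later moves of the two plays coincide, $R_t$ equals its target, and all requirements from steps 1–3 hold, as do those of $T^s$. Put $\zeta_1=\zeta^s$. For $i\ge2$, put $\zeta_i=Z_i^t$ if $i$ is even and $\zeta_i=Z_i^s$ if $i$ is odd. Since $T^s$ outputs 0 and $T^t$ outputs 1,

$$v(\zeta_1,h_2,\zeta_3,\dots)\le\theta^s-1=\theta^t\le v(h_1,\zeta_2,h_3,\dots).$$

This is (4). Both plays can be computed from the pools in polynomial time, which completes the reduction. ■
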